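\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ELL}{\mathrm{L}^{2}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Var}{\mathrm{Var}}
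\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\GapR}{\mathrm{Gap}_{\mathrm{R}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Random walk Metropolis with general increments:\\
Cram\'er's condition, spectral gaps and phase space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which symmetric increment distributions give the random walk
Metropolis algorithm on $\R^d$ a spectral gap. If the target has a Lipschitz
log-density gradient and satisfies a Poincar\'e inequality, the right spectral
gap is positive exactly when the increments satisfy Cram\'er's condition. They
need not have a density. We also prove a dimension-free version. Below an
explicit step size, proportional to $d^{-1/2}$ and to a Fourier constant
$\lambda$ of the increments, the Dirichlet form of the chain dominates a
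multiple of that of a Langevin resolvent, and the best multiple is $\lambda$ up
to universal factors. For smooth, strongly log-concave targets with condition
number $\kappa$, suitable scaling then gives a right gap of order at least
$(\kappa d)^{-1}$ for every isotropic symmetric log-concave increment law, and
for some singular laws, to which close coupling arguments do not apply. For
independent Cauchy coordinates we improve the available bound from
$(\kappa d^{2})^{-1}$ to $(\kappa d)^{-1}$. The main tool is a phase-space
transform whose error bounds do not depend on the dimension.
\end{abstract}

\section{Introduction}

\subsection{Results for random walk Metropolis chains}

Let $\pi\propto\exp(-U)$ be a probability density on $\R^d$, and let $\nu$ be a
probability measure on $\R^d$ that is symmetric under $h\mapsto-h$. The
\emph{Random-Walk Metropolis} (RWM) kernel with \emph{increment law} $\nu$ is the
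$\pi$-reversible kernel
\[
Pf(x)=f(x)+\int\min\Big\{1,\frac{\pi(x+h)}{\pi(x)}\Big\}\,
\big(f(x+h)-f(x)\big)\,\nu(\dif h).
\]
We study its right spectral gap $\GapR(P)$, which is twice the spectral gap of
the lazy kernel $\frac12(\Id+P)$. The following is assumed throughout.

\begin{assumption}\label{ass:smooth}
The potential $U$ is differentiable and $\nabla U$ is $L$-Lipschitz.
\end{assumption}

Let $\gamma_\pi$ be the largest constant such that
$\gamma_\pi\Var_\pi(g)\leqslant\pi(|\nabla g|^2)$ for all $g\in C_c^\infty$. The
Cram\'er--Rao inequality gives $\gamma_\pi\leqslant L$. If $U$ is $m$-strongly
convex then $\gamma_\pi\geqslant m$, and we write $\kappa=L/m$.

For strongly convex $U$ and Gaussian $\nu$, \citet{ALPW} showed that a proposal
variance of order $(Ld)^{-1}$ yields a gap of order at least $(\kappa d)^{-1}$.
Their proof combines isoperimetry with \emph{close coupling}: $P(x,\cdot)$ and
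$P(y,\cdot)$ must have uniformly positive overlap whenever
$|x-y|\leqslant\delta$, and the resulting bound is proportional to $m\delta^2$.
In their Appendix~C they consider other increment laws, and the outcome is very
sensitive to the choice. Independent Cauchy coordinates must be scaled by
$d^{-1}$, so the argument gives $(\kappa d^2)^{-1}$. For the uniform law on a
cube, $\delta$ is smaller by a factor of order $\sqrt d$ than for a Gaussian with
the same covariance. For singular $\nu$, close coupling fails for every $\delta$.
We ask whether the chain itself is this sensitive: which property of $\nu$
governs the spectral gap?

The answer involves only the characteristic function
$\hat\nu(\xi)=\int\cos(\xi\cdot h)\,\nu(\dif h)$. Recall that $\nu$ satisfies
\emph{Cram\'er's condition} if $\limsup_{|\xi|\to\infty}|\hat\nu(\xi)|<1$, or
equivalently if $\sup_{|\xi|\geqslant r}|\hat\nu(\xi)|<1$ for every $r>0$.

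\begin{thm}\label{thm:iff}
Let Assumption~\ref{ass:smooth} hold, with $\gamma_\pi>0$. Then $\GapR(P)>0$ if
and only if $\nu$ satisfies Cram\'er's condition. In that case
$\GapR(P)\geqslant c\,\gamma_\pi$, where $c>0$ depends only on $\nu$ and $L$.
\end{thm}

No moment or step-size condition is imposed here. To track the dimension, we
measure Cram\'er's condition on the scale set by the covariance.

\begin{defn}[Cram\'er constant]
If $\nu$ has a finite covariance matrix $\Sigma\neq0$, its \emph{Cram\'er
constant} is
\[
\lambda(\nu):=\inf\big\{1-\hat\nu(\xi):\ \xi^\top\Sigma\xi\geqslant1\big\}.
\]
\end{defn}

This constant is unchanged when $\nu$ is rescaled. It is at least $1/32$ for
every symmetric log-concave law in every dimension, and forming product measures
costs at most a factor of $5$ (Lemma~\ref{lem:cramer}).

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:smooth} hold, and let $\nu$ have covariance $\sigma^2I_d$
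and Cram\'er constant $\lambda$. If $Ld\sigma^2\leqslant2^{-17}\lambda^2$, then
\[
\GapR(P)\geqslant2^{-12}\,\lambda\,\sigma^2\,\gamma_\pi .
\]
If $U$ is convex, then $\GapR(P)\leqslant\frac12\sigma^2\gamma_\pi$ for every
$\sigma$.
\end{thm}

For strongly convex $U$, the largest admissible $\sigma$ gives
$\GapR(P)\geqslant2^{-29}\lambda^3(\kappa d)^{-1}$. For $d\geqslant4$, no
increment law improves on the order $(\kappa d)^{-1}$ uniformly over this class
of targets (Remark~\ref{rem:worst}). The theorem applies, for example, to
increments with independent Cantor coordinates. That chain never converges in
total variation from a point, and yet its gap has the same order as with Gaussian
increments.

Theorem~\ref{thm:main} follows from a comparison of Dirichlet forms,
Theorem~\ref{thm:compare}, which also controls asymptotic variances, the spectral
profile and the $\chi^2$ mixing time. When the coordinates are independent, we
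can remove the smallness of the scaling constant and allow infinite variance.

\begin{thm}\label{thm:iid}
Let Assumption~\ref{ass:smooth} hold. Let $q$ be a symmetric law on $\R$ such
that either
\begin{enumerate}
\item $q$ has finite variance and satisfies Cram\'er's condition, in which case
put $\beta=2$; or
\item $q$ has a density that is nonincreasing on $(0,\infty)$ and asymptotic to a
positive multiple of $t^{-1-\beta}$ as $t\to\infty$, where $0<\beta<2$.
\end{enumerate}
Fix any $\varsigma>0$, and let the increments have independent coordinates drawn
from $q$ and multiplied by $\sigma=\varsigma L^{-1/2}d^{-1/\beta}$. There is
$c>0$, depending only on $q$ and $\varsigma$, such that for all $d$,
\[
\GapR(P)\geqslant c\,\frac{\gamma_\pi}{Ld}.
\]
\end{thm}

Thus the severe scaling that heavy tails force on $\sigma$ does not worsen the
order of the bound, whereas close coupling at distance $\sigma$ gives only
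$d^{-2/\beta}$.

We now outline the method. If $\pi$ were flat, the Fourier transform would
diagonalize $P$. One can instead transform $f\sqrt\pi$, but this creates an error
of order $Ld\sigma^2\|f\|_2^2$, which is about $\kappa d$ times the quantity to
be bounded. We therefore split $f$ into a smooth part and a remainder, and
transform the \emph{gradient} of the smooth part together with the remainder. The
error then becomes a small multiple of the main term. The transform records both
the frequency and a noisy copy of $\nabla U(x)$. Translations and acceptance
probabilities both become multiplication operators, and what remains is an
inequality between finite-dimensional vectors.

\subsection{Roadmap}

Section~\ref{sec:forms} introduces the quadratic forms to be compared and gives
examples of Cram\'er constants. Section~\ref{sec:compare} proves the comparison
theorem. In Section~\ref{sec:gap} we deduce Theorems~\ref{thm:iff}
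and~\ref{thm:main}, examine their sharpness and discuss the assumptions.
Section~\ref{sec:mix} treats mixing times. Section~\ref{sec:mixtures} extends the
gap bound to mixtures of increment laws and proves Theorem~\ref{thm:iid}.

\subsection{Related work}

The classical criteria for geometric ergodicity of RWM \citep{RT,JH} use an
increment density that is bounded below near the origin. The quantitative bounds
of \citet[Appendix~C]{ALPW} require independent coordinates whose law moves in a
Lipschitz manner, in Hellinger distance, under translation. Later work such as
\citet{LT} and \citet{Power} enlarges the class of targets.

The closest result is that of \citet{AP}, who transfer Poincar\'e inequalities
from the Langevin diffusion to a Markov chain without using isoperimetry. Their
applications include Gaussian RWM under Assumption~\ref{ass:smooth} and chains
that dominate a ball walk. The splitting of $f$ and the use of the Langevin
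resolvent as the object of comparison both appear there. Their method needs a
smoothing kernel with bounded Fisher information whose quadratic form is
dominated by that of $P$, and they find it in a smooth component of $P$. For
singular $\nu$ there is no such component. For Gaussian increments we do not
claim to improve on these papers, and our numerical constants are poor.

\citet{NR} study optimal scaling for non-Gaussian proposals, including Cauchy
proposals, on product targets. Their results are asymptotic and do not bound the
spectral gap. Gaps of order $(\kappa d)^{-1}$ for coordinate updates and
hit-and-run follow from \citet{ALZ}. Lemma~\ref{lem:average}, which we use for
mixtures, adapts the duality argument that \citet{KV} applied to hit-and-run on
convex bodies.

Microlocal methods were brought to Metropolis chains by \citet{DL} and
\citet{DLM}, for ball-type proposals in fixed dimension as the step size tends to
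zero. Our transform is a variant of the wave packet transform \citep{CF} in which
the window localizes $\nabla U(x)$ rather than $x$. This choice is what makes the
estimates dimension-free under Assumption~\ref{ass:smooth} alone. The necessity
half of Theorem~\ref{thm:iff} is the familiar argument with characters from
random walks on abelian groups.

\subsection{Notation}

Our conventions are listed in Appendix~\ref{app:notation}.

\section{Dirichlet forms, resolvents and Cram\'er constants}\label{sec:forms}

For $h\in\R^d$ and $f\in\ELL(\pi)$, put
\[
\calD_h(f):=\int|f(x+h)-f(x)|^2\min\{\pi(x),\pi(x+h)\}\,\dif x
\ \leqslant\ 4\|f\|_2^2 .
\]
With $H\sim\nu$, the Dirichlet form of $P$ is
$\calE(P,f)=\frac12\E\,\calD_H(f)$, and $\GapR(P)$ is the infimum of
$\calE(P,f)/\Var_\pi(f)$ over nonconstant $f$.

\begin{defn}[Resolvent form]
For a positive semidefinite matrix $\Sigma$ and a vector field $X$, write
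$\|X\|_\Sigma^2=\pi(X^\top\Sigma X)$. We define
\[
\calR_\Sigma(f):=\inf_{g\in C_c^\infty}
\big\{\|f-g\|_2^2+\|\nabla g\|_\Sigma^2\big\}\ \leqslant\ \|f\|_2^2 .
\]
\end{defn}

Let $\nabla^*Y=-\operatorname{div}Y+\nabla U\cdot Y$ be the adjoint of the
gradient in $\ELL(\pi)$. Put $A_\Sigma g=\nabla^*(\Sigma\nabla g)$ and
$A=A_{I_d}$, so that $-A$ generates the Langevin diffusion. Then
$\calR_\Sigma(f)=\langle f,A_\Sigma(\Id+A_\Sigma)^{-1}f\rangle$, the Dirichlet
form of the resolvent $(\Id+A_\Sigma)^{-1}$.

In the proofs of Theorem~\ref{thm:compare} and Lemma~\ref{lem:average} we may
assume that $U\in C^\infty$. Indeed, convolution with a symmetric mollifier of
radius $\epsilon$ preserves Assumption~\ref{ass:smooth} and changes $U$ uniformly
by at most $L\epsilon^2/2$. Each of $\calD_h$, $\calR_\Sigma$, $\Var_\pi$ and
$\gamma_\pi$ then changes by a factor that tends uniformly to $1$. The next lemma
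is standard, and its proof is in Appendix~\ref{app:proofs}.

\begin{lem}\label{lem:dense}
If $U\in C^\infty$, then $(\Id+A_\Sigma)C_c^\infty$ is dense in $\ELL(\pi)$ and
$AC_c^\infty$ is dense in $\ELL_0(\pi)$.
\end{lem}

We also need a triangle inequality for increments. The midway point of a two-step
path may have very low density, but the steps can be taken in either order.

\begin{lem}\label{lem:triangle}
For $a,b\in\R^d$,
$\ \calD_{a+b}(f)\leqslant4e^{L|a||b|/2}\{\calD_a(f)+\calD_b(f)\}$.
\end{lem}

\begin{proof}
By Assumption~\ref{ass:smooth},
$U(x+a)+U(x+b)\leqslant U(x)+U(x+a+b)+L|a||b|$. Hence at least one
$y\in\{x+a,x+b\}$ satisfies
\[
\min\{\pi(x),\pi(x+a+b)\}\leqslant e^{L|a||b|/2}\min\{\pi(x),\pi(y),\pi(x+a+b)\}.
\]
Multiply by
$|f(x+a+b)-f(x)|^2\leqslant2|f(y)-f(x)|^2+2|f(x+a+b)-f(y)|^2$, sum the right-hand
side over both choices of $y$, and integrate in $x$.
\end{proof}

Two elementary facts about characteristic functions will be used. First, let
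$\psi(\xi)=\int(1-\cos(\xi\cdot w))\,\mu(\dif w)$ for a finite measure $\mu$.
Since $\psi(n\xi)\leqslant n^2\psi(\xi)$ for integers $n$, the choice
$n=\lceil1/|\xi|\rceil$ shows that
\begin{equation}\label{eq:small}
\inf_{|\xi|\geqslant1}\psi(\xi)\geqslant\ell
\quad\Longrightarrow\quad
\psi(\xi)\geqslant\tfrac{\ell}{4}\min\{1,|\xi|^2\}\quad\text{for all }\xi .
\end{equation}
Second, $1-\cos2t\leqslant4(1\pm\cos t)$, so that
\begin{equation}\label{eq:double}
1-\hat\nu(2\xi)\leqslant4\,(1-|\hat\nu(\xi)|).
\end{equation}
The following lemma is also proved in Appendix~\ref{app:proofs}.

\begin{lem}\label{lem:cramer}
The Cram\'er constant is at most $\frac12$ and is invariant under injective
linear maps. Moreover,
\begin{enumerate}
\item $\lambda(q^{\otimes r})\geqslant\lambda(q)/5$ for every $r\geqslant1$ and
every symmetric law $q$ on $\R$ with finite, positive variance;
\item $\lambda(\nu)\geqslant1/32$ for every symmetric log-concave law
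$\nu\neq\delta_0$.
\end{enumerate}
\end{lem}

\begin{example}[Cantor increments]
Let $q$ be the law of $\sqrt8\sum_{j\geqslant1}\pm3^{-j}$ with independent fair
signs. It has variance one and $\hat q(t)=\prod_j\cos(\sqrt8\,3^{-j}t)$. If
$t\geqslant1$, one of the arguments lies between $\pi/4$ and $3\pi/4$. Hence
$\lambda(q)\geqslant1-2^{-1/2}$, and $\lambda(q^{\otimes d})\geqslant1/18$ for all
$d$. It is classical that every convolution power of $q$ is singular. So with
these increments, at any scale, $P^n(x,\cdot)$ is singular with respect to $\pi$
for all $x$ and $n$.
\end{example}

\section{From Cram\'er constants to Dirichlet form bounds}\label{sec:compare}

\subsection{General result}

The other lower bounds in this paper all rest on the following theorem. The
covariance matrix may be degenerate, and $U$ need not be convex.

\begin{thm}\label{thm:compare}
Let $H\sim\nu$ have covariance $\Sigma\ne0$, let
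$0<\lambda\leqslant\lambda(\nu)$, and suppose that
$L\Tr\Sigma\leqslant2^{-17}\lambda^2$. Then for all $f\in\ELL(\pi)$,
\[
2\,\calE(P,f)\ \geqslant\ \E\big[\calD_H(f);\,L|H|^2\leqslant1\big]
\ \geqslant\ 2^{-10}\,\lambda\,\calR_\Sigma(f).
\]
\end{thm}

Multiplying $x$ and $H$ by $\sqrt L$ leaves the statement unchanged. For the rest
of this section we therefore take $L=1$ and $U\in C^\infty$. Norms $\|\cdot\|$
without a subscript are $\ELL$ norms with respect to Lebesgue measure.

\subsection{A phase-space transform}

Let $\varphi$ be the square root of the standard Gaussian density on $\R^d$. For
$F\in\ELL(\dif x)$, let $JF(\xi,y)$ be the unitary Fourier transform in $x$ of
\[
(x,y)\longmapsto F(x)\,\varphi\big(y-\nabla U(x)\big).
\]
Then $J$ is an isometry from $\ELL(\R^d)$ into $\ELL(\R^{2d})$. We use the complex
coordinate
\[
z=\tfrac12y+\ii\xi\in\C^d .
\]

We transport two families of operators through $J$. The first is
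$\delta_h=\partial_h+\frac12\partial_hU$, with adjoint
$\delta_h^*=-\partial_h+\frac12\partial_hU$. These satisfy
$\delta_h(\sqrt\pi\,g)=\sqrt\pi\,\partial_hg$ and
$\delta_h^*(\sqrt\pi\,g)=\sqrt\pi\,\nabla^*(gh)$. The second is defined for
$t\in[0,1]$ by
\[
M_{h,t}(\sqrt\pi\,g)(x)=\min\{\pi(x),\pi(x+h)\}^{1/2}\,g(x+th).
\]

\begin{lem}\label{lem:transform}
For $F\in C_c^\infty$ and $h\in\R^d$,
\begin{equation}\label{eq:Jdelta}
\|J\delta_hF-(h\cdot z)JF\|\leqslant|h|\,\|F\|,\qquad
\|J\delta_h^*F-(h\cdot\bar z)JF\|\leqslant|h|\,\|F\|.
\end{equation}
If $|h|\leqslant1$ and $t\in[0,1]$, then also
\begin{equation}\label{eq:JM}
\big\|JM_{h,t}F-e^{t\,h\cdot z-(\re h\cdot z)_+}JF\big\|\leqslant2|h|\,\|F\|.
\end{equation}
\end{lem}

\begin{proof}
We have $\int(h\cdot y)^2\varphi(y)^2\,\dif y=|h|^2$. Integrating first in $y$,
we find for every $\frac12$-Lipschitz function $\chi:\R\to\R$ that
\begin{equation}\label{eq:Jmult}
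\big\|J\big(\chi(\partial_hU)F\big)-\chi(h\cdot y)JF\big\|
\leqslant\tfrac12|h|\,\|F\|.
\end{equation}
Next, the derivative of $x\mapsto\varphi(y-\nabla U(x))$ in the direction $h$ is
\[
\tfrac12\,(y-\nabla U)^\top\nabla^2U\,h\ \varphi(y-\nabla U).
\]
Its norm in $\ELL(\dif y)$ is $\frac12|\nabla^2U\,h|\leqslant\frac12|h|$. So the
window is a $\frac12$-Lipschitz function of $x$ with values in $\ELL(\dif y)$,
and
\begin{equation}\label{eq:Jshift}
\|J\partial_hF-\ii(h\cdot\xi)JF\|\leqslant\tfrac12|h|\,\|F\|,\qquad
\|J(F(\cdot+h))-e^{\ii h\cdot\xi}JF\|\leqslant\tfrac12|h|\,\|F\|.
\end{equation}
The first of these bounds, with \eqref{eq:Jmult} for $\chi(b)=b/2$, gives
\eqref{eq:Jdelta}.

For \eqref{eq:JM}, put $a_t(x)=U(x+th)-U(x)$. Then
$M_{h,t}F=m_t\,F(\cdot+th)$, where $m_t=\exp\{\frac12(a_t-(a_1)_+)\}$. The
function $\chi_t(b)=\exp\{\frac12(tb-b_+)\}$ takes values in $(0,1]$ and is
$\frac12$-Lipschitz. Since $|a_t-t\,\partial_hU|\leqslant\frac12|h|^2$ for all
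$t\in[0,1]$,
\[
|m_t-\chi_t(\partial_hU)|\leqslant e^{|h|^2/2}-1\leqslant|h|.
\]
Replace $m_t$ by $\chi_t(\partial_hU)$, and then apply \eqref{eq:Jmult} and the
second bound in \eqref{eq:Jshift}. The total error is at most
$(1+\frac12+\frac12)|h|\,\|F\|$, and the resulting multiplier is
$\chi_t(h\cdot y)e^{\ii th\cdot\xi}=e^{t\,h\cdot z-(\re h\cdot z)_+}$.
\end{proof}

\subsection{A pointwise inequality}

Averaging the multiplier in \eqref{eq:JM} over $t$ leads to the function
\[
\Phi(\theta):=\int_0^1e^{t\theta-(\re\theta)_+}\,\dif t,\qquad\theta\in\C .
\]
We have $|\Phi|\leqslant1$ and
$\theta\Phi(\theta)=e^{-(\re\theta)_+}(e^\theta-1)$, so that
$|\theta\Phi(\theta)|\leqslant2$. There are also two lower bounds:
\begin{gather}
|\Phi(\theta)|\geqslant\tfrac13\qquad\text{if }|\theta|\leqslant1,\label{eq:Phi1}\\
8\,|\theta\Phi(\theta)|^2\geqslant(1-\cos\re\theta)+(1-\cos\im\theta).\label{eq:Phi2}
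\end{gather}
For \eqref{eq:Phi1}, note that $\re\Phi(\theta)\geqslant(1-e^{-1})\cos1>\frac13$.
For \eqref{eq:Phi2}, write $\theta=a+\ii b$ and $s=e^{-|a|}$. Then
$|\theta\Phi(\theta)|^2=(1-s)^2+2s(1-\cos b)$. This is at least
$\frac12(1+s)^2(1-\cos b)\geqslant\frac12(1-\cos b)$. It is also at least
$(1-e^{-1})^2\min\{1,a^2\}\geqslant\frac16(1-\cos a)$.

The next lemma is where the Cram\'er constant enters.

\begin{lem}\label{lem:pointwise}
Let $W$ be a symmetric random vector in $\R^r$ with covariance $I_r$ and Cram\'er
constant at least $\lambda>0$. Let $G$ be an event with
$\Prob(G^c)\leqslant\lambda/4$. For $\zeta,v\in\C^r$, put
\[
\tilde v=v+(\bar\zeta\cdot v)\,\zeta,\qquad
|\zeta\wedge v|^2=\sum_{i<j}|\zeta_iv_j-\zeta_jv_i|^2
=|\zeta|^2|v|^2-|\bar\zeta\cdot v|^2 .
\]
Then
\[
\lambda\big(|v|^2+|\bar\zeta\cdot v|^2\big)\leqslant
128\,\E\big[|\Phi(W\cdot\zeta)\,W\cdot\tilde v|^2;G\big]
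+1032\,\lambda^{-1}|\zeta\wedge v|^2 .
\]
\end{lem}

\begin{proof}
Define a seminorm on $\C^r$ by $N(p)^2=\E[|\Phi(W\cdot\zeta)\,W\cdot p|^2;G]$, and
note that $N(p)\leqslant|p|$. The function
$\psi(\xi)=\E[1-\cos(W\cdot\xi);G]$ is at least $\lambda/2$ when
$|\xi|\geqslant1$. We distinguish two cases.

Suppose first that $|\zeta|^2\leqslant\lambda/8$. Let $p\in\C^r$ be a unit vector,
and let $p_0$ be the longer of $\re p$ and $\im p$. Then $|2p_0|\geqslant1$ and
$|W\cdot p|^2\geqslant\sin^2(W\cdot p_0)$. By \eqref{eq:Phi1} and Markov's
inequality,
\[
9N(p)^2\geqslant\E[\sin^2(W\cdot p_0);G]-\Prob(|W\cdot\zeta|>1)
\geqslant\tfrac12\psi(2p_0)-|\zeta|^2\geqslant\lambda/8 .
\]
Hence $\lambda|\tilde v|^2\leqslant72N(\tilde v)^2$. This suffices, because
$|\tilde v|^2=|v|^2+(2+|\zeta|^2)|\bar\zeta\cdot v|^2$.

Now suppose that $|\zeta|^2>\lambda/8$. Write $v=\eta\zeta+v_\perp$ with
$\eta\in\C$ and $\bar\zeta\cdot v_\perp=0$. Then
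\[
|v_\perp|^2=\frac{|\zeta\wedge v|^2}{|\zeta|^2}
\leqslant\frac8\lambda|\zeta\wedge v|^2,
\qquad
\tilde v-v_\perp=\eta\,(1+|\zeta|^2)\,\zeta .
\]
By \eqref{eq:Phi2} and \eqref{eq:small},
\[
N(\zeta)^2\geqslant\tfrac18\{\psi(\re\zeta)+\psi(\im\zeta)\}
\geqslant\frac{\lambda}{64}\min\{1,|\zeta|^2\}
\geqslant\frac{\lambda}{64}\,\frac{|\zeta|^2}{1+|\zeta|^2}.
\]
Therefore
\begin{align*}
\lambda\big(|v|^2+|\bar\zeta\cdot v|^2\big)
&=\lambda|\eta|^2|\zeta|^2(1+|\zeta|^2)+\lambda|v_\perp|^2\\
&\leqslant64N(\tilde v-v_\perp)^2+|v_\perp|^2
\leqslant128N(\tilde v)^2+129|v_\perp|^2,
\end{align*}
and the bound on $|v_\perp|^2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}

The first inequality is immediate. Both sides of the second are bounded quadratic
forms, so by Lemma~\ref{lem:dense} we may take $f=g+A_\Sigma g$ with
$g\in C_c^\infty$.

Write $\Sigma=SS^\top$, where $S$ has linearly independent columns
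$s_1,\dots,s_r$. Then $H=SW$, where $W$ has covariance $I_r$ and Cram\'er constant
$\lambda(\nu)$. Put $\epsilon^2=\Tr\Sigma=\sum_j|s_j|^2$, and define
\[
u_j=\sqrt\pi\,\partial_{s_j}g,\qquad
\rho=\sqrt\pi\,(f-g),\qquad
B=\|u\|^2+\|\rho\|^2 ,
\]
where $\|u\|^2=\sum_j\|u_j\|^2$. By definition, $B\geqslant\calR_\Sigma(f)$. In
phase space, put $v_j=Ju_j$ and $\zeta_j=s_j\cdot z$, and define $\tilde v$
pointwise as in Lemma~\ref{lem:pointwise}.

\emph{Step 1: divergence and curl.} The equation $f-g=A_\Sigma g$ reads
$\rho=\sum_j\delta_{s_j}^*u_j$. Equality of mixed derivatives reads
$\delta_{s_i}u_j=\delta_{s_j}u_i$. Applying \eqref{eq:Jdelta} to these identities
gives
\begin{align}
\|J\rho-\bar\zeta\cdot v\|&\leqslant\sum_j|s_j|\,\|u_j\|
\leqslant\epsilon\|u\|,\label{eq:div}\\
\int|\zeta\wedge v|^2\,\dif\xi\,\dif y
&\leqslant\sum_{i<j}\big(|s_i|\,\|u_j\|+|s_j|\,\|u_i\|\big)^2
\leqslant2\epsilon^2B.\label{eq:curl}
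\end{align}
Since $\|v\|=\|u\|$, the bound \eqref{eq:div} also implies
\begin{equation}\label{eq:B}
B\leqslant(1+\epsilon)^2\big(\|v\|^2+\|\bar\zeta\cdot v\|^2\big)
\leqslant2\big(\|v\|^2+\|\bar\zeta\cdot v\|^2\big).
\end{equation}

\emph{Step 2: a single increment.} Let $h=Sw$ with $|h|\leqslant1$, so that
$h\cdot z=w\cdot\zeta$ and $\sqrt\pi\,\partial_hg=w\cdot u$. Put
\[
\Delta_h(x)=\min\{\pi(x),\pi(x+h)\}^{1/2}\,\big(f(x+h)-f(x)\big),
\]
so that $\|J\Delta_h\|^2=\calD_h(f)$. The fundamental theorem of calculus, applied
to $g$, gives
\[
\Delta_h=\int_0^1M_{h,t}(w\cdot u)\,\dif t+(M_{h,1}-M_{h,0})\rho .
\]
By \eqref{eq:JM}, $J\Delta_h$ differs from
$\Phi(w\cdot\zeta)\{w\cdot v+(w\cdot\zeta)J\rho\}$ by at most
$2|h|\,\|w\cdot u\|+4|h|\,\|\rho\|$ in norm. We replace $J\rho$ by
$\bar\zeta\cdot v$, using \eqref{eq:div} and $|\theta\Phi(\theta)|\leqslant2$, to
obtain
\begin{equation}\label{eq:err}
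\big\|J\Delta_h-\Phi(w\cdot\zeta)\,w\cdot\tilde v\big\|
\leqslant2|h|\,\|w\cdot u\|+4|h|\,\|\rho\|+2\epsilon\|u\|.
\end{equation}

\emph{Step 3: averaging.} Let $G=\{|H|^2\leqslant4\epsilon^2/\lambda\}$. Then
$\Prob(G^c)\leqslant\lambda/4$, and $|H|\leqslant1$ on $G$. Take $h=H$ in
\eqref{eq:err}. Since $\E\|W\cdot u\|^2=\|u\|^2$, the right-hand side, restricted
to $G$, has $\ELL(\Prob)$ norm at most
\[
\epsilon\lambda^{-1/2}\big(6\|u\|+8\|\rho\|\big)
\leqslant10\,\epsilon\lambda^{-1/2}B^{1/2}.
\]
Hence
\[
\E\big[\|\Phi(W\cdot\zeta)\,W\cdot\tilde v\|^2;G\big]
\leqslant2\,\E[\calD_H(f);G]+200\,\epsilon^2\lambda^{-1}B .
\]
Now integrate the inequality of Lemma~\ref{lem:pointwise} over $(\xi,y)$. With
\eqref{eq:curl} and \eqref{eq:B}, this gives
\[
\tfrac12\lambda B\leqslant256\,\E[\calD_H(f);G]
+(25600+2064)\,\epsilon^2\lambda^{-1}B .
\]
The last term is at most $\frac14\lambda B$, because
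$\epsilon^2\leqslant2^{-17}\lambda^2$. Thus
$\E[\calD_H(f);G]\geqslant2^{-10}\lambda B\geqslant2^{-10}\lambda\calR_\Sigma(f)$.
\qed

\section{Spectral gap of RWM with general increments}\label{sec:gap}

\subsection{Lower bounds, and the characterization}

The following contains the lower bound in Theorem~\ref{thm:main}.

\begin{cor}\label{cor:gap}
Under the hypotheses of Theorem~\ref{thm:compare}, if
$\Sigma\succeq\sigma^2I_d$ then
$\GapR(P)\geqslant2^{-12}\lambda\sigma^2\gamma_\pi$.
\end{cor}

\begin{proof}
We may assume that $\sigma^2\gamma_\pi>0$. For $g\in C_c^\infty$,
\[
\Var_\pi(f)^{1/2}\leqslant\|f-g\|_2+(\sigma^2\gamma_\pi)^{-1/2}\|\nabla g\|_\Sigma .
\]
Since $\sigma^2\gamma_\pi\leqslant L\Tr\Sigma\leqslant1$, it follows that
$\sigma^2\gamma_\pi\Var_\pi(f)\leqslant2\calR_\Sigma(f)$. Now apply
Theorem~\ref{thm:compare}.
\end{proof}

To pass from small steps to arbitrary ones, we condition a long sum of increments
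to be small, as in the local limit theorem of \citet{Stone}. Write
$e_\xi(x)=e^{\ii\xi\cdot x}$. Bounding the acceptance probability by one gives
\begin{equation}\label{eq:character}
\calE(P,e_\xi)\leqslant1-\hat\nu(\xi).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
If Cram\'er's condition fails, then by \eqref{eq:double} there are $\xi_n$ with
$|\xi_n|\to\infty$ and $\hat\nu(\xi_n)\to1$. The Riemann--Lebesgue lemma gives
$\Var_\pi(e_{\xi_n})\to1$. So $\GapR(P)=0$ by \eqref{eq:character}.

Suppose that the condition holds. Let $\mu_0$ be $\nu$ conditioned on a centred
ball, so large that $\mu_0$ still satisfies Cram\'er's condition. Put
$\mu_{n+1}=\mu_n*\mu_n$. Choose $s>0$ with $Lds^2=2^{-21}$, and define the
probability measures
\[
\nu_n(\dif h)\propto e^{-|h|^2/(2s^2)}\mu_n(\dif h).
\]
Each $\mu_n$ has bounded support, and $\nu_n$ is bounded by a multiple of $\mu_n$.
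Applying Lemma~\ref{lem:triangle} $n$ times therefore gives
\begin{equation}\label{eq:dominate}
\int\calD_h(f)\,\nu_n(\dif h)\leqslant C_n\,\calE(P,f),
\end{equation}
where $C_n<\infty$ depends only on $n$, $\nu$ and $L$.

With $\Gamma(\xi)=e^{-s^2|\xi|^2/2}$, we have
$\hat\nu_n=(\hat\mu_n*\Gamma)/(\hat\mu_n*\Gamma)(0)$. For $n\geqslant1$,
$\hat\mu_n=\hat\mu_0^{\,2^n}$ is nonnegative. By Cram\'er's condition and the
continuity of $\hat\mu_0$ at the origin,
\[
\sup_{|\xi|\geqslant r}\hat\mu_n(\xi)
=o\Big(\int_{|\xi|<r}\hat\mu_n(\xi)\,\dif\xi\Big)
\qquad\text{for every }r>0.
\]
The function $\Gamma$ and its derivatives are integrable, bounded and uniformly
continuous. Hence $\hat\nu_n\to\Gamma$ uniformly, together with second
derivatives. So the covariance of $\nu_n$ tends to $s^2I_d$, and
$\lambda(\nu_n)\to1-e^{-1/2}>\frac13$. For some $n$, depending only on $\nu$ and
$L$, Corollary~\ref{cor:gap} applies to $\nu_n$ with $\lambda=\frac13$ and
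$\sigma^2=s^2/2$. We conclude by \eqref{eq:dominate}.
\end{proof}

\subsection{Upper bounds}

The first part of the next proposition completes the proof of
Theorem~\ref{thm:main}. The second shows that, in the regime of
Theorem~\ref{thm:compare}, the best constant $c$ in
$\calE(P,\cdot)\geqslant c\,\calR_\Sigma$ lies between $2^{-11}\lambda(\nu)$ and
$2^{5}\lambda(\nu)$, whatever the target.

\begin{prop}\label{prop:upper}
Let $\nu$ have covariance $\Sigma\neq0$.
\begin{enumerate}
\item If $U$ is convex, then $\calE(P,g)\leqslant\frac12\|\nabla g\|_\Sigma^2$ for
$g\in C_c^\infty$, and $\calE(P,f)\leqslant4\calR_\Sigma(f)$ for $f\in\ELL(\pi)$.
\item If $L\Tr\Sigma\leqslant1$ and $\xi^\top\Sigma\xi\geqslant1$, then
$\calR_\Sigma(e_\xi)\geqslant\frac1{32}$. In particular, when
$L\Tr\Sigma\leqslant1$, the inequality $\calE(P,\cdot)\geqslant c\,\calR_\Sigma$
forces $c\leqslant32\lambda(\nu)$.
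\end{enumerate}
\end{prop}

\begin{proof}
For $t\in[0,1]$ we have $U(x+th)\leqslant\max\{U(x),U(x+h)\}+L|h|^2/8$, and the
last term can be dropped if $U$ is convex. By the Cauchy--Schwarz inequality along
the segment from $x$ to $x+h$,
\[
\calD_h(g)\leqslant e^{L|h|^2/8}\|\partial_hg\|_2^2,
\qquad
\calD_h(f)\leqslant8\|f-g\|_2^2+2e^{L|h|^2/8}\|\partial_hg\|_2^2 ,
\]
without the exponential factors in the convex case. Averaging over $h\sim\nu$
proves the first part.

For the second, take $h=\Sigma\xi/(\xi^\top\Sigma\xi)$. Then $h\cdot\xi=1$ and
$hh^\top\preceq\Sigma$. Hence $L|h|^2\leqslant1$ and
$\calD_h\leqslant8\calR_\Sigma$. For each $x$, at least one of $U(x\pm h)$ is at
most $U(x)+\frac12$, so
$\int\min\{\pi(x),\pi(x+h)\}\,\dif x\geqslant\frac12e^{-1/2}$. (This is the
symmetrization that \citet{ALPW} use to bound acceptance rates.) Thus
$\calD_h(e_\xi)\geqslant(1-\cos1)e^{-1/2}\geqslant\frac14$. The final claim
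follows from \eqref{eq:character}.
\end{proof}

\begin{rem}\label{rem:worst}
For $d\geqslant4$, $0<m\leqslant L$ and any symmetric $\nu$, there is a Gaussian
target with an $m$-strongly convex, $L$-smooth potential for which
$\GapR(P)\leqslant2/(\kappa(d-3))$. To see this, let the precision matrix have
eigenvalue $m$ along a unit vector $a$ and eigenvalue $L$ on $a^\perp$. Let
$h_\perp$ be the projection of $h$ onto $a^\perp$. Bounding a minimum by a
geometric mean, the function $f(x)=a\cdot x$ satisfies
\[
\calD_h(f)\leqslant(a\cdot h)^2e^{-L|h_\perp|^2/8}
\leqslant\frac4L\,\frac{(a\cdot h)^2}{|h_\perp|^2},
\qquad\Var_\pi(f)=\frac1m .
\]
For $h\neq0$ and $a$ uniform on the sphere, the ratio
$(a\cdot h)^2/|h_\perp|^2$ has mean $1/(d-3)$.
\end{rem}

\subsection{Implications for the asymptotic variance}

Let $U$ be convex, so that $\gamma_\pi>0$, and let $\nu$ satisfy the hypotheses of
the lower bound in Theorem~\ref{thm:main}. For $f\in\ELL_0(\pi)$, the asymptotic
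variance satisfies
$\mathrm{var}(P,f)+\|f\|_2^2=2\langle f,(\Id-P)^{-1}f\rangle$. Inverting the
operator inequalities in Theorem~\ref{thm:compare} and
Proposition~\ref{prop:upper} gives
\[
\tfrac12V(f)\leqslant\mathrm{var}(P,f)+\|f\|_2^2\leqslant2^{12}\lambda^{-1}V(f),
\qquad V(f):=\|f\|_2^2+\sigma^{-2}\langle f,A^{-1}f\rangle .
\]
The quantity $V(f)$ depends on the increments only through $\sigma$.

\subsection{Discussion of the assumptions}

The step-size restriction in Theorem~\ref{thm:compare} must depend on $\lambda$.
Take $\pi=\mathcal N(0,I_d)$ and
$\nu=(1-p)\delta_0+p\,\mathcal N(0,Kd^{-1}I_d)$, with $K\geqslant1$ and
$0<p\leqslant1/K$. Then $\Tr\Sigma=pK$ and $p/3\leqslant\lambda(\nu)\leqslant p$.
Arguing as in Remark~\ref{rem:worst},
\[
\calE(P,e_\xi)\leqslant2p\,\big(1+K/(4d)\big)^{-d/2},
\]
while $\calR_\Sigma(e_\xi)\geqslant\frac1{32}$ for large $|\xi|$. The conclusion
of the theorem therefore fails when $K$ and $d$ are large. So the threshold
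$2^{-17}\lambda^2$ cannot be replaced by an arbitrarily large multiple of
$\lambda$. We do not know whether it can be replaced by a small multiple.

For general $\nu$ beyond this threshold we have only Theorem~\ref{thm:iff}, whose
constant is not controlled in the dimension. Section~\ref{sec:mixtures} does
better when $\nu$ has more structure.

\section{Convergence and mixing time}\label{sec:mix}

\citet{ALPW} identified three phases in their $\chi^2$ convergence bound for
Gaussian RWM. The same bound holds for general increments, with hypercontractivity
of the diffusion taking the place of isoperimetry.

\begin{thm}\label{thm:mix}
Let $U$ be $m$-strongly convex, and let $\nu$ have covariance $\sigma^2I_d$ and
Cram\'er constant $\lambda$, with $Ld\sigma^2\leqslant2^{-17}\lambda^2$. Put
$\bar P=\frac12(\Id+P)$, and let $u_0=\chi^2(\mu,\pi)<\infty$. There is a
universal constant $C$ such that, for $\varepsilon\in(0,1)$, we have
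$\chi^2(\mu\bar P^n,\pi)\leqslant\varepsilon$ whenever
\[
n\geqslant\frac C\lambda\Big\{\log\max\{u_0,1\}
+\frac1{m\sigma^2}\log\frac1{m\sigma^2}
+\frac1{m\sigma^2}\log\frac1\varepsilon\Big\}.
\]
\end{thm}

\begin{proof}
Put $\tau=m\sigma^2\leqslant2^{-19}$. The spectral profile $\Lambda_P(p)$ is the
infimum of $\calE(P,f)/\Var_\pi(f)$ over nonconstant $f\geqslant0$ with
$\pi(f>0)\leqslant p$. Strong convexity implies the hypercontractive bound
$\|e^{-tA}f\|_2\leqslant\|f\|_{1+e^{-2mt}}$
\citep[Theorem~5.2.3 and Corollary~5.7.2]{BGL}. With H\"older's inequality, this
shows that such $f$ satisfy
\[
\langle f,e^{-\sigma^2A}f\rangle\leqslant p^{\tanh(\tau/2)}\|f\|_2^2 .
\]
Since $x/(1+x)\geqslant\frac12(1-e^{-x})$ for $x\geqslant0$,
Theorem~\ref{thm:compare} and Corollary~\ref{cor:gap} give
\[
\Lambda_P(p)\geqslant2^{-12}\lambda\max\big\{\tau,\,1-p^{\tanh(\tau/2)}\big\}.
\]

By \citet[Lemma~2.1]{GMT}, in the form used by \citet[Section~2]{ALPW}, every
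nonconstant $f\geqslant0$ with $\pi(f)=1$ satisfies
$\calE(P,f)\geqslant\frac12\Var_\pi(f)\,\Lambda_P(4/\Var_\pi(f))$. Since $\bar P$
is positive, $\calE(\bar P^2,f)\geqslant\frac12\calE(P,f)$. So
$u_n=\chi^2(\mu\bar P^n,\pi)$ satisfies
$u_n-u_{n+1}\geqslant\frac14u_n\Lambda_P(4/u_n)$ as long as $u_n>0$. For a
universal $c>0$, it follows that
\[
\log u_{n+1}\leqslant\log u_n-c\lambda\min\big\{1,\tau\max\{1,\log u_n\}\big\}.
\]
Counting the steps spent in each of the ranges $\log u_n>1/\tau$,
$1<\log u_n\leqslant1/\tau$ and $\log\varepsilon<\log u_n\leqslant1$ gives the
stated bound.
\end{proof}

\section{Mixtures and independent coordinates}\label{sec:mixtures}

\subsection{Mixtures}

Heavy-tailed laws may have no Cram\'er constant, and laws that move only one
coordinate at a time have a small one. Both can often be written as mixtures of
laws with good constants but anisotropic covariances.

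\begin{thm}\label{thm:mixture}
Let $\nu=\E[\nu_\omega]$ be a mixture of symmetric laws. Suppose that on an event
$\Omega_0$, the law $\nu_\omega$ has covariance $\Sigma_\omega$, with
$\lambda(\nu_\omega)\geqslant\lambda>0$ and
$L\Tr\Sigma_\omega\leqslant2^{-17}\lambda^2$. If
$\E[\Sigma_\omega;\Omega_0]\succeq\sigma^2I_d$, then
$\GapR(P)\geqslant2^{-13}\lambda\sigma^2\gamma_\pi$.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:compare} to each $\nu_\omega$ with $\omega\in\Omega_0$.
Then apply Lemma~\ref{lem:average} below to
$\Sigma=\Sigma_\omega\mathbf 1_{\Omega_0}$.
\end{proof}

\begin{lem}\label{lem:average}
Let $\Sigma$ be a random matrix with $0\preceq\Sigma\preceq L^{-1}I_d$ and
$\E\Sigma\succeq\sigma^2I_d$. Then
$\E\,\calR_\Sigma(f)\geqslant\frac14\sigma^2\gamma_\pi\Var_\pi(f)$.
\end{lem}

\begin{proof}
We may assume that $\sigma^2\gamma_\pi>0$. For a smooth, compactly supported
vector field $Y$, integration by parts gives Bochner's identity
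\begin{equation}\label{eq:bochner}
\|\nabla^*Y\|_2^2=\pi\Big(\sum_{i,j}\partial_iY_j\,\partial_jY_i
+Y^\top\nabla^2U\,Y\Big).
\end{equation}
Let $g\in C_c^\infty$. Taking $Y=\nabla g$ shows that
$\|\nabla^2g\|_2^2\leqslant\|Ag\|_2^2+L\|\nabla g\|_2^2$. Also
$\|\nabla g\|_2^2=\langle g-\pi(g),Ag\rangle$, so
$\gamma_\pi\|\nabla g\|_2^2\leqslant\|Ag\|_2^2$.

Put $X=(\E\Sigma)^{-1}\nabla g$, so that $Ag=\E\,\nabla^*(\Sigma X)$. For every
$g_0\in C_c^\infty$,
\[
\langle f,\nabla^*(\Sigma X)\rangle
=\langle f-g_0,\nabla^*(\Sigma X)\rangle+\pi(\nabla g_0^\top\Sigma X).
\]
Apply the Cauchy--Schwarz inequality, optimize over $g_0$ for each $\Sigma$, and
average. This yields
\[
\langle f,Ag\rangle^2\leqslant\E\,\calR_\Sigma(f)\cdot
\E\big[\|\nabla^*(\Sigma X)\|_2^2+\|X\|_\Sigma^2\big].
\]
By \eqref{eq:bochner} and $\Sigma^2\preceq L^{-1}\Sigma$, the last factor is at
most
\begin{align*}
\E\Big[\frac1L\sum_j\|\partial_jX\|_\Sigma^2+2\|X\|_\Sigma^2\Big]
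&\leqslant\frac1{\sigma^2}\Big(\frac1L\|\nabla^2g\|_2^2+2\|\nabla g\|_2^2\Big)\\
&\leqslant\frac1{\sigma^2}\Big(\frac1L+\frac3{\gamma_\pi}\Big)\|Ag\|_2^2
\leqslant\frac{4\|Ag\|_2^2}{\sigma^2\gamma_\pi}.
\end{align*}
By Lemma~\ref{lem:dense} we may let $Ag\to f-\pi(f)$, which gives the claim.
\end{proof}

\subsection{Independent coordinates}

When the coordinates are independent, two long increments can be made to cancel
in most coordinates. This removes the restriction on their total length, at the
cost of a factor $\alpha$ of the same form as the acceptance bound of
\citet{ALPW}.

\begin{thm}\label{thm:product}
Let $H_i=R_iZ_i$ for $1\leqslant i\leqslant d$, where all $2d$ variables are
independent. Suppose that the $R_i\geqslant0$ are identically distributed, and
that the $Z_i$ have a common symmetric law with variance one and Cram\'er constant
$\lambda>0$. Put
\[
b=2^{-26}\lambda^2/L,\qquad
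s^2=\E[R_1^2;R_1^2\leqslant b],\qquad
\alpha=\E\,e^{-L|H|^2/2}.
\]
Then $\GapR(P)\geqslant2^{-19}\,\lambda\,\alpha\,\min\{s^2,b/d\}\,\gamma_\pi$.
\end{thm}

\begin{proof}
We may assume that $s>0$. Put $\phi(r)=\E\,e^{-Lr^2Z_1^2/2}$, and let $\E'$ denote
expectation under the probability measure with density
$\alpha^{-1}\prod_i\phi(R_i)$. Under this measure the $R_i$ are still independent
and identically distributed. By Jensen's inequality, $\phi(r)\geqslant\frac12$
when $r^2\leqslant b$. Since also $\phi\leqslant1$,
\[
s_1^2:=\E'[R_1^2;R_1^2\leqslant b]\geqslant s^2/2 .
\]

Form a random set $I$ by retaining each index $i$ with $R_i^2\leqslant b$
independently with probability $p=\min\{1,b/(ds_1^2)\}$. Let $H_I$ agree with $H$
on $I$ and vanish elsewhere. The vector $2H_I-H$ is obtained from $H$ by changing
the signs outside $I$, so it has the same law and the same length as $H$. By
Lemma~\ref{lem:triangle},
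\begin{equation}\label{eq:thin}
16\,\calE(P,f)\geqslant\E\big[e^{-L|H|^2/2}\,\calD_{2H_I}(f)\big].
\end{equation}

Condition on $(R,I)$. Then $2H_I$ has covariance
$\Sigma=4\operatorname{diag}(R_i^2\mathbf 1_{i\in I})$. If $\Sigma\neq0$, its
Cram\'er constant is at least $\lambda/5$ by Lemma~\ref{lem:cramer}, and if
$\Sigma=0$ then $\calR_\Sigma=0$. On the event
$\Omega_0=\{\sum_{i\in I}R_i^2\leqslant3b\}$, we have
$L\Tr\Sigma\leqslant12Lb\leqslant2^{-17}(\lambda/5)^2$, so
Theorem~\ref{thm:compare} applies. In \eqref{eq:thin}, the coordinates outside $I$
contribute the factor $\prod_{i\notin I}\phi(R_i)\geqslant\prod_i\phi(R_i)$. Those
in $I$ contribute at least $e^{-1/8}$ when $L|2H_I|^2\leqslant1$. Since
$e^{-1/8}/5\geqslant\frac18$, we obtain
\[
16\,\calE(P,f)\geqslant2^{-13}\lambda\,\alpha\,\E'[\calR_\Sigma(f);\Omega_0].
\]

Finally, $\E'\sum_{j\in I}R_j^2=dps_1^2\leqslant b$. Under the reweighted measure,
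the event $\{\sum_{j\in I\setminus\{i\}}R_j^2\leqslant2b\}$ therefore has
probability at least $\frac12$. It is independent of
$R_i^2\mathbf 1_{i\in I}$ and is contained in $\Omega_0$. Hence
\[
\E'[\Sigma;\Omega_0]\succeq2ps_1^2\,I_d\succeq\min\{s^2,b/d\}\,I_d ,
\]
and we conclude by Lemma~\ref{lem:average}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Rescale so that $L=1$. In both cases $q$ satisfies Cram\'er's condition, and hence
so does the increment law in each fixed dimension. By Theorem~\ref{thm:iff}, it
suffices to treat $d\geqslant d_0$, where $d_0$ may depend on $q$ and $\varsigma$.

In the first case we may assume that $q$ has variance one, so that
$\lambda(q)>0$. Apply Theorem~\ref{thm:product} with $R_i=\sigma$ and $Z_i\sim q$.
By Jensen's inequality $\alpha\geqslant e^{-\varsigma^2/2}$, and
$s^2=\varsigma^2/d$ once $\varsigma^2/d\leqslant b$.

In the second case, Khinchine's representation of unimodal laws shows that $q$ is
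the law of $TV$, where $T>0$ and $V$ is independent of $T$ and uniform on
$[-1,1]$. The density is $q(t)=\E[(2T)^{-1};T>t]$ for $t>0$, and so
\[
\Prob(T>t)=\Prob(|TV|>t)+2t\,q(t)\sim c_1t^{-\beta}
\]
for some $c_1>0$. Apply Theorem~\ref{thm:product} with $Z_i=\sqrt3\,V_i$ and
$R_i=\sigma T_i/\sqrt3$. Here $\lambda$ and $b$ are positive universal constants,
and $\sigma^\beta=\varsigma^\beta/d$. For large $d$,
\[
s^2\geqslant\tfrac b4\,\Prob\big(b/4<R_1^2\leqslant b\big)\geqslant c_2/d,
\qquad
\E\min\{1,H_1^2\}\leqslant c_3/d ,
\]
where $c_2,c_3>0$ depend only on $q$ and $\varsigma$. The second bound uses
$\beta<2$, and implies that $\alpha\geqslant(1-c_3/d)^d$ is bounded away from
zero. The result follows.
\end{proof}

\appendix

\section{Notation}\label{app:notation}

\begin{itemize}
\item We use $\pi$ for both the target measure and its density. The norm in
$\mathrm L^p(\pi)$ is $\|\cdot\|_p$, the inner product in $\ELL(\pi)$ is
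$\langle\cdot,\cdot\rangle$, and $\ELL_0(\pi)$ is the subspace of centred
functions. Vector and matrix fields carry the Euclidean and Hilbert--Schmidt
norms.
\item $\calE(P,f)=\langle f,(\Id-P)f\rangle$. Quadratic forms are extended to
complex functions by adding their values on the real and imaginary parts.
\item For complex vectors, $a\cdot b=\sum_ja_jb_j$ is bilinear and
$|a|^2=\bar a\cdot a$. We write $\partial_h=h\cdot\nabla$ and $t_+=\max\{t,0\}$.
\item In Section~\ref{sec:compare}, $\delta_h$ is a differential operator.
Elsewhere, $\delta_0$ is the point mass at the origin.
\item $\E[X;G]=\E[X\mathbf 1_G]$, and $\preceq$ is the positive semidefinite
order.
\item $\chi^2(\mu,\pi)=\|\dif\mu/\dif\pi-1\|_2^2$, and
$\mathrm{var}(P,f)=\lim_nn^{-1}\Var(\sum_{i=1}^nf(X_i))$ for the stationary chain.
\end{itemize}

\section{Additional proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
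For smooth $U$, the operator $A$ is essentially self-adjoint on $C_c^\infty$
\citep[Corollary~3.2.2]{BGL}. It is nonnegative, and the kernel of its closure
consists of the constants. This gives both claims for $\Sigma=I_d$.

The case $\Sigma=0$ is trivial. Otherwise, after a linear change of variables,
$\Sigma$ is the projection onto the first block of coordinates in $x=(x_1,x_2)$.
Then $A_\Sigma$ acts on each slice $\{x_2=\mathrm{const}\}$ as the operator $A$ of
the potential $U(\cdot,x_2)$. Suppose that $f$ is orthogonal to
$(\Id+A_\Sigma)C_c^\infty$. Test against products $g_1(x_1)g_2(x_2)$, with $g_1$
in a countable dense family. For almost every $x_2$, the function $f(\cdot,x_2)$
is then orthogonal to $(\Id+A)C_c^\infty$ on its slice, and so it vanishes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cramer}]
The bound $1-\hat\nu(\xi)\leqslant\frac12\xi^\top\Sigma\xi$ gives
$\lambda(\nu)\leqslant\frac12$. The constant depends only on the collection of
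laws of the linear functionals of $H$, which an injective linear map preserves.

For the first item, normalize $q$ to have variance one and put
$\lambda=\lambda(q)$. By \eqref{eq:double}, we have
$1-|\hat q(t)|\geqslant\lambda/4$ for $|t|\geqslant\frac12$. By \eqref{eq:double}
and \eqref{eq:small}, we have $1-|\hat q(t)|\geqslant\lambda t^2/4$ for
$|t|<\frac12$. If $|\xi|\geqslant1$, then $\sum_i\min\{1,\xi_i^2\}\geqslant1$, and
therefore
\[
\prod_i|\hat q(\xi_i)|\leqslant e^{-\lambda/4}\leqslant1-\lambda/5 .
\]

For the second item, each linear functional of $H$ with variance one has a
symmetric log-concave density $q$. This density is bounded by $1$
\citep[Lemma~5.5]{LV}. Being unimodal, it has total variation at most $2$, so
$|\hat q(t)|\leqslant2/|t|$. For $|t|\geqslant1$, it follows that
$16(1-\hat q(t))\geqslant1-\hat q(4t)\geqslant\frac12$.
\end{proof}

\end{document}
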